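# Recognizing Arcwise Connectedness with Respect to the Same Arc Is PSPACE-Complete for Polynomial Minmax Problems

Claude

*Autonomous unpublished manuscript*

Optimality and duality theorems for the static minmax problem

$$\min\ \max_{y\in Y}\phi(x,y)\quad\text{subject to } g(x)\le 0$$

are available when all the functions are arcwise connected with respect to the same arc. We ask how this hypothesis can be recognized when the arcs are not given. For continuous data on a connected domain, with $Y$ compact, we show that it suffices to join nearby points, provided the maximum of all the functions has compact sublevel sets. For semialgebraic data we give a criterion in which no arcs appear. For polynomial data, with the number of variables part of the input, we prove that recognition is PSPACE-complete. It is already so for one quartic form and one affine constraint, each arcwise connected by itself, and for a single coercive quartic whose local minima are all global.

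## 1. INTRODUCTION

Schmitendorf [19] obtained optimality conditions for the problem

$$\text{(P)}\qquad \text{Minimize } f(x)=\sup_{y\in Y}\phi(x,y)\quad\text{subject to } g_j(x)\le 0,\ \ 1\le j\le m,\quad x\in X,$$

with $Y$ compact. Mehra and Bhatia [14] developed sufficient conditions and a Mond–Weir duality theory for (P) using the arcwise connected functions of Avriel and Zang [3]. Their basic hypothesis is that any two points can be joined by one arc along which all the functions $\phi(\cdot,y)$ and $g_j$ lie below their chords. This is a statement about the existence of curves, and one would like to test it from the data of (P).

The corresponding question for invexity has a short answer. Martínez-Legaz [13] characterized the finite families that are invex with respect to the same kernel, and a nonsmooth version appears in [18]. Convexity, quasiconvexity and pseudoconvexity of quartic polynomials are NP-hard to recognize, as Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1] showed. Each of these properties, however, is expressed by a sentence about real numbers with a single block of quantifiers.

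Connectivity questions for semialgebraic sets lead to the class PSPACE of problems solvable with polynomial memory; see Reif [16], Canny [7], and Bürgisser and Cucker [6]. These results do not settle our question. A sum of squares with a connected zero set may have nonglobal local minima, and then it is not arcwise connected. In the other direction, a common arc must pass through a continuum of prescribed sets in a prescribed order, and it must exist for every pair of points.

Local tests for convexity go back to Tietze and Nakajima. They were extended to proper maps into $\mathbb R^k$ by Condevaux, Dazord and Molino [8], Hilgert, Neeb and Plank [11], and Bjorndahl and Karshon [4]. Those theorems assume that the map is locally open onto its image. Recently Thoma, Shen and He [20] used a mountain pass argument to show that an invex function increasing at infinity has connected sublevel sets.

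In Section 3 we prove that, under continuity and compactness assumptions, the existence of common arcs is a local property. The theorem deals with inequalities, allows infinitely many functions, and needs no openness. We then characterize the property for semialgebraic data. Section 4 derives a polynomial space algorithm for polynomial data. Section 5 gives the matching lower bound in degree four. Its main step encodes a computation in the minimizers of a coercive quartic without creating any other local minimum. As far as we know, the complexity of arcwise connectedness had not been determined, even for one function.

## 2. PRELIMINARIES

An arc from $a$ to $b$ in $X$ is a continuous map $H:[0,1]\to X$ with $H(0)=a$ and $H(1)=b$. The empty set is regarded as connected.

DEFINITION 2.1 [3, 14]. A function $\psi:X\to\mathbb R$ is called

(a) arcwise connected (CN) if any $a,b\in X$ are joined by an arc with $\psi(H(\theta))\le(1-\theta)\psi(a)+\theta\psi(b)$;

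(b) $Q$-connected (QCN) if any $a,b$ with $\psi(b)\le\psi(a)$ are joined by an arc with $\psi(H(\theta))\le\psi(a)$;

(c) $P$-connected (PCN) if any $a,b$ with $\psi(b)<\psi(a)$ are joined by an arc with $\psi(H(\theta))\le\psi(a)-\theta\beta$ for some $\beta>0$.

The inequalities are required for all $\theta\in[0,1]$. A CN function is both QCN and PCN.

Let $Z$ be the disjoint union of $Y$ and $\{1,\dots,m\}$. For $x\in X$, let $\Phi(x)$ be the function on $Z$ with values $\phi(x,y)$ and $g_j(x)$. Inequalities between functions on $Z$ are pointwise, and real numbers are identified with constant functions.

DEFINITION 2.2. An arc $H$ from $a$ to $b$ is a *common arc* if

$$\Phi(H(\theta))\le(1-\theta)\Phi(a)+\theta\Phi(b),\qquad\forall\theta\in[0,1].\tag{2.1}$$

The functions of (P) are *CN with respect to the same arc* if any two points of $X$ are joined by a common arc.

To impose this on the feasible set only, one takes that set as $X$.

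DEFINITION 2.3. Problem (P) has *polynomial data* if $\phi$ and the $g_j$ are integer polynomials, and $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^l$ are given by Boolean combinations of integer polynomial inequalities. Input polynomials are written as lists of monomials with exponents in unary. SAME ARC is the problem of deciding, from such data, whether the functions of (P) are CN with respect to the same arc.

We use the following known results. Recall that sets defined by first order formulas over $\mathbb R$ are semialgebraic.

THEOREM 2.1 [5, Chapters 2 and 9].

(a) *A semialgebraic set has finitely many components, and two points of one component are joined in it by a semialgebraic arc.*

(b) *If $a$ is in the closure of a semialgebraic set $E$, there is a semialgebraic arc $\gamma$ with $\gamma(0)=a$ and $\gamma((0,1])\subseteq E$.*

(c) *If $E\subseteq[0,1]\times\mathbb R^n$ is semialgebraic, there are $0=\theta_0<\dots<\theta_r=1$ such that the projection $E\to[0,1]$ is a trivial fiber bundle over each $(\theta_i,\theta_{i+1})$.*

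(d) *A continuous semialgebraic function on $[0,1]$ that vanishes at $0$ and is positive elsewhere is strictly increasing near $0$. It is bounded below by $cs^k$ for some $c>0$ and $k\ge1$.*

THEOREM 2.2 [17]; see also [12].

(a) *A prenex formula over $\mathbb R$ of size $L$, with a fixed number of quantifier blocks, can be converted in work space $L^{O(1)}$ into an equivalent quantifier-free formula in disjunctive normal form. The length and degrees of the result are at most $2^{L^{O(1)}}$. In particular, such sentences are decidable in polynomial space.*

(b) *A list of $s$ integer polynomials in $k$ variables, of degree at most $D\ge2$ and coefficient length at most $B$, realizes at most $(sD)^{O(k)}$ sign vectors on $\mathbb R^k$. These can be listed in work space $(k\log(sDB))^{O(1)}$.*

An *algebraic circuit* has real inputs, constants $0$ and $1$, binary gates $+,-,\times$, and test gates that return the sign of their argument. Its output is a test gate. The parallel algorithm of Heintz, Roy and Solernó for finding connected components gives the following.

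THEOREM 2.3 [10]. *Consider a formula in disjunctive normal form in $n$ variables, whose polynomials have indeterminate coefficients. Let $D$ bound its length and the sum of the degrees. In work space $(n\log D)^{O(1)}$ one can construct an algebraic circuit of depth $(n\log D)^{O(1)}$ which, given real values of the coefficients, decides whether the set defined by the formula is connected.*

## 3. NECESSARY AND SUFFICIENT CONDITIONS

For the first result of this section we assume the following.

(A-1) $X$ is a connected metric space.

(A-2) $Y$ is compact, $\phi$ is continuous on $X\times Y$, and each $g_j$ is continuous.

(A-3) The function $\max\{f,g_1,\dots,g_m\}$ has compact sublevel sets in $X$.

(A-4) $X$ has an open cover such that any two points in one member of the cover are joined by a common arc in $X$.

The arcs in (A-4) may leave the member in question. Two points in one member will be called *neighbors*. This is an open condition on the pair. A *chain* is a finite sequence in which consecutive points are neighbors.

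For $u$ in the space $C(Z)$, with the maximum norm, we define

$$m_u(x)=\max_Z(\Phi(x)-u),\qquad h(u)=\min_X m_u,\qquad S(u)=\{x\in X:\Phi(x)\le u\}.$$

The function $m_u$ is continuous and has compact sublevel sets. The function $h$ is continuous, $h(u+c)=h(u)-c$ for constants $c$, and $S(u)\neq\emptyset$ exactly when $h(u)\le0$. Along a common arc from $a$ to $b$,

$$m_u(H(\theta))\le(1-\theta)m_u(a)+\theta m_u(b).\tag{3.1}$$

LEMMA 3.1. *Under* (A-1)–(A-4), *every set $S(u)$ is path connected.*

*Proof.* Put $A_s=\{m_u\le s\}$ and let $a,b\in A_0=S(u)$. By (3.1), two points are joined by an arc in $A_s$ if and only if they are joined by a chain in $A_s$. Since $X$ is connected, some chain joins $a$ to $b$. Let $\sigma$ be the infimum of those $s\ge0$ for which $A_s$ contains such a chain.

The infimum is attained. Choose $\delta>0$ such that points of the compact set $A_{\sigma+1}$ at distance less than $3\delta$ are neighbors. For $s>\sigma$ close to $\sigma$, every point of $A_s$ is within $\delta$ of $A_\sigma$. Divide an arc from $a$ to $b$ in $A_s$ into steps shorter than $\delta$. Replacing the division points by nearest points of $A_\sigma$ gives a chain $a=x_0,\dots,x_k=b$ in $A_\sigma$.

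Suppose that $\sigma>0$, so that $m_u(a),m_u(b)<\sigma$. We modify $x_1,\dots,x_{k-1}$ in turn. Once $m_u(x_{i-1})<\sigma$, a common arc from $x_i$ to $x_{i-1}$ has $m_u<\sigma$ for all $\theta>0$, by (3.1). Moving $x_i$ slightly along this arc preserves the chain. We end with a chain on which $m_u<\sigma$, contrary to the definition of $\sigma$. Hence $\sigma=0$. ∎

Call $d\in C(Z)$ *feasible* at $x\in S(u)$ if there is a continuous map $\gamma:[0,\varepsilon]\to X$, $\varepsilon>0$, with $\gamma(0)=x$ and $\gamma(s)\in S(u+sd)$.

LEMMA 3.2. *Assume* (A-1)–(A-4) *and let $S(u)\ne\emptyset$.*

(a) *The set $D(u)$ of feasible directions is the same at all points of $S(u)$.*

(b) *There is $r>0$ such that, if $\|d\|<r$ and $S(u+d)\ne\emptyset$, then each point of $S(u+d)$ has a neighbor in $S(u)$, and $d\in D(u)$.*

(c) *$D(u)$ is closed under positive multiples and sums.*

*Proof.* From (2.1) we have, for $\varepsilon>0$,

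$$x\in S(u)\text{ has a neighbor in }S(u+\varepsilon d)\ \Longrightarrow\ d\text{ is feasible at }x.\tag{3.2}$$

Let $d$ be feasible at $x$ by means of $\gamma$, and let $x'\in S(u)$ be a neighbor of $x$. Then $\gamma(\varepsilon)$ is a neighbor of $x'$ for small $\varepsilon$, so $d$ is feasible at $x'$. Lemma 3.1 now gives (a).

The members of the cover that meet $S(u)$ have an open union. By compactness it contains $\{m_u\le r\}$ for some $r>0$, and hence contains $S(u+d)$ when $\|d\|<r$. With (3.2), this gives (b).

Closure under positive multiples is clear. Let $d_1,d_2$ be feasible at $x$ by means of $\gamma_1,\gamma_2$. For small $s$, the points $\gamma_1(s)$ and $\gamma_2(s)$ are neighbors. The point $H(1/2)$ of a common arc between them lies in $S(u+s(d_1+d_2)/2)$. Thus $d_1+d_2\in D(u)$ by (b). ∎

THEOREM 3.1 (local criterion). *Assume* (A-1)–(A-3). *The functions of* (P) *are CN with respect to the same arc if and only if* (A-4) *holds. In that case any two points are joined by a common arc made of finitely many of the arcs in* (A-4), *each reparametrized affinely.*

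*Proof.* Necessity is clear. Assume (A-4), fix $a,b\in X$, and put

$$e=\Phi(b)-\Phi(a),\qquad u_\theta=\Phi(a)+\theta e,\qquad S_\theta=S(u_\theta).$$

We first show that $S_\theta\neq\emptyset$ for all $\theta\in[0,1]$. Otherwise $h(u_\theta)$ has a maximum $c>0$. Its largest maximizer $\theta^*$ lies in $(0,1)$, since $a\in S_0$ and $b\in S_1$. For $u=u_{\theta^*}+c$ and small $s>0$ we have

$$h(u)=0,\qquad h(u-se)\le0,\qquad h(u+se)<0.$$

Choose $s$, and then $\eta>0$, sufficiently small. Lemma 3.2(b) shows that $-se$ and $se-\eta$ belong to $D(u)$. Their sum, the constant $-\eta$, is then feasible. This forces $h(u)<0$, a contradiction.

Call an interval $[\theta,\theta']\subseteq[0,1]$ *passable* if, for all $x\in S_\theta$ and $x'\in S_{\theta'}$, there are a chain $x=x_0,\dots,x_k=x'$ and numbers $\theta=\theta_0<\dots<\theta_k=\theta'$ with $x_i\in S_{\theta_i}$. The union of two consecutive passable intervals is passable.

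Fix $\theta<1$. Lemma 3.2(b) gives $e\in D(u_\theta)$. It also shows that, for $\theta'>\theta$ close to $\theta$, every $x'\in S_{\theta'}$ has a neighbor in $S_\theta$. Given $x\in S_\theta$, Lemma 3.1 supplies a chain $x,x_1,\dots,x_k,x'$ with all $x_i\in S_\theta$. Take paths $\gamma_i$ starting at $x_i$ with $\gamma_i(s)\in S_{\theta+s}$. For small $\varepsilon>0$ we have $\theta+k\varepsilon<\theta'$, and

$$x,\ \gamma_1(\varepsilon),\ \gamma_2(2\varepsilon),\ \dots,\ \gamma_k(k\varepsilon),\ x'$$

is a chain. Thus all sufficiently short intervals beginning at $\theta$ are passable. Exchanging $a$ and $b$, we get the same for intervals ending at any $\theta>0$.

Let $\bar\theta>0$ be the supremum of those $\theta$ for which $[0,\theta]$ is passable. The second of these two facts shows that $[0,\bar\theta]$ is passable, and the first then shows that $\bar\theta=1$. Take a corresponding chain from $a$ to $b$, and run a common arc from $x_i$ to $x_{i+1}$ over $[\theta_i,\theta_{i+1}]$. By (2.1), the resulting arc satisfies $H(\theta)\in S_\theta$ throughout. ∎

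*Remark* 3.1. The arc just constructed begins with one of the given local arcs. It therefore has the right derivatives used in [14] whenever the local arcs do. For a closed set $X\subseteq\mathbb R^n$ and the functions $\pm x_i$, Theorem 3.1 gives the Tietze–Nakajima theorem.

*Remark* 3.2. Assumption (A-3) cannot be omitted. The four functions $\pm\operatorname{Re}e^z$, $\pm\operatorname{Im}e^z$ on $\mathbb C$ satisfy (A-4), but a common arc from $0$ to $i\pi$ would pass through a zero of $e^z$.

We next remove arcs from the criterion altogether. Assumptions (A-1)–(A-4) are no longer in force. For $a,b\in X$, define

$$T_\theta(a,b)=\{x\in X:\Phi(x)\le(1-\theta)\Phi(a)+\theta\Phi(b)\}.$$

THEOREM 3.2 (semialgebraic criterion). *Let $X$, $Y$, $\phi$ and the $g_j$ be semialgebraic. The functions of* (P) *are CN with respect to the same arc if and only if, for all $a,b\in X$,*

(C1) *$T_\theta(a,b)$ is nonempty and connected for $0<\theta<1$;*

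(C2) *$(0,a)$ is in the closure of $\{(\theta,x):0<\theta<1,\ x\in T_\theta(a,b)\}$.*

*Proof.* A common arc from $a$ to $b$ gives nonemptiness and (C2). A common arc between two points of $T_\theta(a,b)$ stays in that set. This proves necessity.

Conversely, fix $a,b$ and apply Theorem 2.1(c) to

$$E=\{(\theta,x):0\le\theta\le1,\ x\in T_\theta(a,b)\}.$$

Choose $z_i\in T_{\theta_i}(a,b)$ with $z_0=a$ and $z_r=b$. It suffices to find a continuous section of $E$ over each $[\theta_i,\theta_{i+1}]$ with end values $z_i$ and $z_{i+1}$. For $0<s<1$,

$$T_s(z_i,b)\subseteq T_{\theta_i+s(1-\theta_i)}(a,b),\qquad T_s(z_{i+1},a)\subseteq T_{(1-s)\theta_{i+1}}(a,b).\tag{3.3}$$

By the first inclusion and (C2) for the pair $(z_i,b)$, the point $(\theta_i,z_i)$ is in the closure of $E\cap\{\theta>\theta_i\}$. Theorem 2.1(b) gives a semialgebraic arc from this point into that set. Its first coordinate is strictly increasing near the start, so it can be used as the parameter. We obtain a section over some $[\theta_i,\theta_i+\varepsilon]$ beginning at $z_i$.

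The second inclusion similarly gives a section over $[\theta_{i+1}-\varepsilon,\theta_{i+1}]$ ending at $z_{i+1}$. We take $\varepsilon$ so small that these intervals are disjoint. Over the interval between them, $E$ is a product whose fiber is path connected, by (C1) and Theorem 2.1(a). The two sections can therefore be joined. ∎

## 4. THE UPPER BOUND

Condition (C1) concerns infinitely many sets, so one application of a connectivity algorithm does not decide it. We handle the parameters by enumerating the computations of a circuit, as in Koiran and Perifel [12].

LEMMA 4.1. *Let $\Theta(p,x)$ be a prenex formula with a fixed number of quantifier blocks, where $p\in\mathbb R^k$ and $x\in\mathbb R^n$. One can decide in polynomial space whether $\{x:\Theta(p,x)\}$ is connected for every $p$.*

*Proof.* We use the standard fact that polynomially many computations, each with polynomial work space and exponentially long input and output, can be composed in polynomial space. Intermediate bits are recomputed when needed.

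Eliminate the quantifiers by Theorem 2.2(a). The coefficients with respect to $x$ of the resulting polynomials are integer polynomials in $p$, of at most exponential degree and length. They are computed by circuits of polynomial depth. Composing these with the circuit of Theorem 2.3 gives a circuit with input $p$ and polynomial depth $d$, which accepts exactly when the set is connected. We keep only the $2^{O(d)}$ gates that lead to the output.

A *history of length $j$* is the list of outcomes, at some input, of all tests of depth at most $j$. Fix a history of length $j-1$ and replace those tests by their outcomes. The argument of each test of depth at most $j$ becomes an integer polynomial in $p$, of degree and coefficient length $2^{O(d)}$. These polynomials can be expanded level by level in polynomial space.

By induction on depth, an input has the fixed history exactly when the signs of the polynomials belonging to tests of depth less than $j$ agree with it. Hence the extensions of this history to length $j$ are the realizable sign vectors that agree with it. By Theorem 2.2(b) there are at most $2^{O(kd)}$ of them, and they can be listed in polynomial space.

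There are consequently at most $2^{O(kd^2)}$ histories of each length. Composing the $d$ stages, we list all complete histories and check that each is accepting. ∎

THEOREM 4.1. SAME ARC *belongs to* PSPACE. *So do the problems of deciding whether one integer polynomial is QCN on $\mathbb R^n$, and whether it is PCN.*

*Proof.* We apply Theorem 3.2. Membership in $T_\theta(a,b)$ is expressed with one block of quantifiers, over $y$. The nonemptiness in (C1) and condition (C2), for all $a,b$, therefore form a sentence with a fixed number of blocks. It is decided by Theorem 2.2(a). Connectedness is decided by Lemma 4.1 with $p=(a,b,\theta)$, the set being taken empty when $p\notin X\times X\times(0,1)$.

A polynomial $\psi$ is QCN exactly when all the sets $\{\psi\le c\}$ are connected. It is PCN exactly when all the sets $\{a\}\cup\{\psi<\psi(a)\}$ are connected. Only the sufficiency of the last condition needs comment. Given $\psi(b)<\psi(a)$, take a semialgebraic arc $\gamma$ from $a$ to $b$ in that set, and discard the part before its last visit to $a$. Theorem 2.1(d) gives $\psi(a)-\psi(\gamma(s))\ge cs^k$, so $H(\theta)=\gamma(\theta^{1/k})$ is a suitable arc. Lemma 4.1 decides both conditions. ∎

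## 5. THE LOWER BOUND

A *configuration system* is a finite set $V$, partitioned into nonempty groups $V_1,\dots,V_\kappa$, together with a set $\mathcal F$ of *forbidden* pairs of distinct elements. A subset of $V$ is *allowed* if it contains no forbidden pair. A *state* is an allowed set with exactly one element from each group. Two states are adjacent in the *state graph* if their union is allowed.

The next lemma is a variant of a theorem of Gopalan, Kolaitis, Maneva and Papadimitriou [9], and uses their device of a clock that restarts the computation.

LEMMA 5.1. *For each language in* PSPACE *there is a polynomial time construction which assigns to a word a configuration system and a state $s_0$, such that the state graph is connected exactly when the word is in the language.*

*Proof.* Take a deterministic polynomial space machine for the language. Let $c_0$ be its initial configuration on the word, and let $T$ be an exponential bound exceeding its running time. Use bit strings of one polynomial length to encode a symbol *done* and the pairs $(c,t)$, where $c$ is a configuration and $0\le t\le T$.

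Define a map $N$ on these strings. It sends *done*, and each pair with $c$ accepting, to *done*. It sends $(c,t)$ to $(c^+,t+1)$ if $t<T$ and $c$ has a successor $c^+$ within the space bound. It sends every other string to $(c_0,0)$. Each orbit reaches *done* or $(c_0,0)$. Thus $N$ has exactly one cycle if and only if the word is accepted.

Compute $N$ by a Boolean circuit of polynomial size. Give each gate a bit of memory, evaluate the gates in order, and then copy the output gates to the input bits. This is a cyclic program on a bit vector $\xi$, with instructions

$$\xi_{i(p)}:=G_p(\xi_{j(p)},\xi_{k(p)}),\qquad i(p)\notin\{j(p),k(p)\},\qquad p\in\mathbb Z/\ell\mathbb Z.$$

Let $\sigma$ be the map on pairs $(p,\xi)$ that executes instruction $p$ and increases $p$ by one. The cycles of $\sigma$ correspond bijectively to those of $N$. Hence the graph $\Gamma$ joining each pair to its image is connected exactly when the word is accepted.

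Take a group $\{(i,0),(i,1),(i,*)\}$ for each bit. Take one further group consisting of the counter symbols $[p]$ and $[p,a,b]$, where $a,b\in\{0,1\}$. Forbid the following pairs:

(i) $(i,0)$ with $(i,1)$;

(ii) any two counter symbols, except $[p,a,b]$ with $[p]$ or with $[p+1]$;

(iii) $(i,*)$ with any counter symbol, except those $[p]$ for which $i(p)=i$;

(iv) $[p,a,b]$ with each of $(j(p),1-a)$, $(k(p),1-b)$ and $(i(p),1-G_p(a,b))$.

Every pair $(p,\xi)$ defines a state with counter $[p]$. Let $s_0$ be one of these states. Each other state is adjacent to one of them. We can pass from $(p,\xi)$ to $\sigma(p,\xi)$ in the state graph by giving bit $i(p)$ its new value through $*$, and then moving the counter through $[p,\xi_{j(p)},\xi_{k(p)}]$ to $[p+1]$. So the state graph is connected if $\Gamma$ is.

Conversely, assign to each state a pair $(p,\xi)$ by reading $*$ as $0$ and $[p,a,b]$ as $p$. An adjacency can be split into adjacencies that change one group. A change in a bit group can affect only bit $i(p)$, and does not alter $\sigma(p,\xi)$. A change between $[p]$ and $[p,a,b]$ does not alter $(p,\xi)$. A change from $[p,a,b]$ to $[p+1]$ applies $\sigma$, by (iii) and (iv). Adjacent states are thus assigned to the same component of $\Gamma$, so $\Gamma$ is connected if the state graph is. ∎

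Fix such a system and put $\nu=|V|\ge2$. For $t,w\in\mathbb R$ and $u\in\mathbb R^V$, define

$$q(t,u)=\sum_{i=1}^{\kappa}\Big(\sum_{v\in V_i}u_v-t\Big)^2+2\sum_{\{v,v'\}\in\mathcal F}u_vu_{v'},\qquad d(u)=\sum_{v\notin s_0}u_v,$$

$$Q(w,u)=q(1-w,u)+\frac{w\,d(u)}{\kappa}.\tag{5.1}$$

We consider $Q$ on the orthant $\Omega=\{w\ge0,\ u\ge0\}$, where it is nonnegative, and always write $t=1-w$.

The quadratic $q(1,\cdot)$ is of Motzkin–Straus type [15]; such quadratics were used to study local minima in [2]. It may have nonglobal local minima. The variable $w$ removes them by allowing $(t,u)$ to shrink toward the origin. The last term of (5.1) prevents this from connecting different components of the zero set.

LEMMA 5.2. *Every local minimizer of $Q$ on $\Omega$ is a zero of $Q$.*

*Proof.* Let $(w,u)$ be a local minimizer. Replace $(t,u)$ by $(\rho t,\rho u)$, which is admissible when $\rho\ge0$ and $\rho t\le1$. The value of $Q$ becomes

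$$A\rho^2+B\rho,\qquad A=q(t,u)-\frac{t\,d(u)}\kappa,\qquad B=\frac{d(u)}\kappa\ge0.\tag{5.2}$$

If $w>0$, then $\rho=1$ is an interior local minimizer of (5.2). Hence $A\ge0$ and $2A+B=0$. This gives $A=B=0$, so $Q(w,u)=0$.

Now let $w=0$. Values $\rho<1$ are still admissible, so $2A+B\le0$, that is,

$$q(1,u)\le\frac{d(u)}{2\kappa}.\tag{5.3}$$

Moreover, $u$ is a local minimizer on the orthant of

$$q(1,u)=u^TMu-2\sum_vu_v+\kappa,$$

where $M$ is symmetric, has unit diagonal, and has entries in $\{0,1,2\}$. The principal submatrix of $M$ on the support of $u$ must be positive semidefinite. It is therefore the Gram matrix of unit vectors, any two of which are equal or orthogonal. So it is block diagonal, with some number $k\ge0$ of blocks consisting entirely of ones.

Stationarity gives $(Mu)_v=1$ on the support, so the entries of $u$ in each block sum to one. Consequently

$$\sum_vu_v=u^TMu=k,\qquad q(1,u)=\kappa-k.$$

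Since $q(1,u)\ge0$, we have $d(u)\le k\le\kappa$. By (5.3), the nonnegative integer $q(1,u)$ is at most $1/2$. Hence $Q(0,u)=0$. ∎

Write $\mathbf 1_s$ for the indicator vector of a state $s$.

LEMMA 5.3. *If the state graph is connected, then the zero set of $Q$ in $\Omega$ is connected. If $s,s'$ lie in different components, then $Q$ reaches the value $1/(8\nu^2)$ on every arc in $\Omega$ from $(0,\mathbf 1_s)$ to $(0,\mathbf 1_{s'})$.*

*Proof.* A point $(0,u)\in\Omega$ is a zero exactly when $u$ has allowed support and sum one on each group. Such a point is joined by a segment of zeros to $(0,\mathbf 1_s)$, for any state $s$ in its support. Adjacent states are also joined by segments of zeros. The remaining zeros have $d(u)=0$, and lie on the segment of zeros $\{(1-t,t\mathbf 1_{s_0}):0\le t\le1\}$. This proves the first assertion.

Put $O=\{(w,u)\in\Omega:Q(w,u)<1/(8\nu^2)\}$. For a point of $O$ with $t\ge1/2$, let

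$$L=\{v:u_v>1/(4\nu)\}.$$

Each group sum exceeds $1/2-1/(\sqrt8\,\nu)>1/4$, so $L$ meets every group. A forbidden pair in $L$ would give $Q>1/(8\nu^2)$, so $L$ is allowed. Thus $L$ contains a state, and all the states it contains are mutually adjacent. Label the point by their component. This label is locally constant, because a state contained in $L$ remains so at nearby points.

When $t=1/2$, (5.1) gives $d(u)<2\kappa/(8\nu^2)\le1/(4\nu)$, whence $L=s_0$. We may therefore label all points of $O$ with $t\le1/2$ by the component of $s_0$. The label is now locally constant on $O$, and at $(0,\mathbf 1_s)$ it is the component of $s$. An arc between points with different labels must leave $O$. ∎

THEOREM 5.1. *For each language in* PSPACE *there is a polynomial time construction which assigns to a word a quartic polynomial $\psi$ on $\mathbb R^n$, with integer coefficients bounded by a polynomial in $n$, such that the following hold.*

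(i) *The quartic part of $\psi$ is positive definite, $\min\psi=0$, and every local minimizer of $\psi$ is global.*

(ii) *If the word is in the language, then $\psi$ is CN.*

(iii) *Otherwise $\psi$ has two zeros such that it reaches the value $1$ on every arc between them, and $\psi$ is not CN, QCN or PCN.*

*Proof.* Let $x$ consist of vectors $x_0\in\mathbb R^2$ and $x_v\in\mathbb R^2$, $v\in V$, so that $n=2\nu+2$. Put

$$\pi(x)=\big(\|x_0\|^2,(\|x_v\|^2)_{v\in V}\big),\qquad\psi=8\kappa\nu^2\,Q\circ\pi.$$

The map $\pi:\mathbb R^n\to\Omega$ is continuous, open, proper and onto. Its fibers are products of circles and points, so they are connected. The quadratic part of $Q$ is at least $w^2+\|u\|^2$ on $\Omega$, so the quartic part of $\psi$ is positive definite. By openness, $\pi$ carries local minimizers of $\psi$ to local minimizers of $Q$. Lemma 5.2 gives (i).

Suppose that the word is in the language. By Lemmas 5.1 and 5.3, the zero set of $Q$ is connected. So is that of $\psi$, because $\pi$ is a closed surjection with connected fibers. For $c\ge0$, the compact set $\{\psi\le c\}$ has finitely many components. A minimizer of $\psi$ on one component is a local minimizer on $\mathbb R^n$, and hence a zero. Every component therefore meets the zero set, and $\{\psi\le c\}$ is connected. This is (C1) for the single function $\psi$.

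If $\psi(a)\le\psi(b)$, then $a\in T_\theta(a,b)$ for all $\theta$. Otherwise $a$ is not a local minimizer. There are then points $x$ arbitrarily near $a$ with $\psi(x)<\psi(a)$, and each belongs to $T_\theta(a,b)$ for small $\theta$. Thus (C2) holds, and Theorem 3.2 gives (ii).

If the word is not in the language, Lemma 5.3 supplies zeros $a,b$ such that $\psi$ reaches $\kappa\ge1$ on every arc between them. So $\psi$ is neither CN nor QCN. Choose $a'$ with $\psi(a')>0$, so close to $a$ that $\psi<1$ on the segment between them. No arc from $a'$ to $b$ stays in $\{\psi<1\}$, so $\psi$ is not PCN. ∎

The difficulty persists when arcs for the individual functions are known and only the existence of a common one is in question.

THEOREM 5.2. *Let $\psi$ be as in Theorem 5.1. Define a quartic form $F$ and an affine function $g$ on $\mathbb R^{n+1}$ by*

$$F(x,\tau)=\tau^4\psi(x/\tau),\qquad g(x,\tau)=1-\tau.$$

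*Each of $F$ and $g$ is CN. They are CN with respect to the same arc if and only if $\psi$ is CN.*

*Proof.* Segments serve for $g$. Since $F$ is a nonnegative form, the arc that runs linearly from $a$ to $0$ over $[0,1/2]$, and from $0$ to $b$ over $[1/2,1]$, serves for $F$.

Suppose that $\psi$ is not CN, and let $x^1,x^2$ be the zeros in Theorem 5.1(iii). A common arc from $(x^1,1)$ to $(x^2,1)$ would lie in $\{F=0,\ \tau\ge1\}$. Dividing by $\tau$ would give an arc of zeros of $\psi$ from $x^1$ to $x^2$, which is impossible.

Suppose that $\psi$ is CN. For $a,b\in\mathbb R^{n+1}$ we have

$$T_\theta(a,b)=\{(x,\tau):F(x,\tau)\le c_\theta,\ \tau\ge\tau_\theta\},$$

where $c_\theta\ge0$ and $\tau_\theta$ interpolate linearly the values of $F$ and $\tau$ at $a$ and $b$. This set contains $\tau_\theta(x^*,1)$ for every zero $x^*$ of $\psi$. If $\tau_\theta\le0$, it is star-shaped about the origin. If $\tau_\theta>0$, each of its points can be moved radially, within the set, to the slice $\tau=\tau_\theta$. That slice is a scaled copy of the connected set $\{\psi\le c_\theta/\tau_\theta^4\}$. Thus (C1) holds.

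For (C2), write $a=(x,\tau)$, and note that $F(\cdot,0)$ is positive definite. If $F(a)=0$, then $a=\tau(x^*,1)$ for some zero $x^*$ of $\psi$, and the points $\tau_\theta(x^*,1)$ tend to $a$ as $\theta\to0$.

If $F(a)>0$, then $x$ is not a local minimizer of $F(\cdot,\tau)$. This follows from Theorem 5.1(i) when $\tau\ne0$, and from homogeneity when $\tau=0$. Take $x'$ arbitrarily near $x$ with $F(x',\tau)<F(a)$. Then $(x',\tau_\theta)\in T_\theta(a,b)$ for small $\theta$. Hence (C2) holds, and Theorem 3.2 applies. ∎

Theorems 4.1, 5.1 and 5.2 together give the main result.

THEOREM 5.3. SAME ARC *is* PSPACE-*complete under polynomial time many-one reductions. It remains so when $X$ is the whole space, $Y$ is a point, the objective is a nonnegative quartic form, and there is one affine constraint. Each of the properties CN, QCN and PCN is* PSPACE-*complete for a single quartic polynomial, even under the promise that it is coercive and that all its local minimizers are global.*

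*Remark* 5.1. Every polynomial in Theorem 5.1, whether CN or not, satisfies the right derivative inequality $\psi^+(H_{a,b}(0))\le\psi(b)-\psi(a)$ of [14, Theorem 2.1] for suitable arcs. If $\psi(b)\ge\psi(a)$, use an arc that is initially constant. Otherwise Theorem 2.1(b),(d) of the present paper gives a curve from $a$ on which $\psi$ decreases strictly. Follow it briefly, at the speed that makes $\psi$ fall at the rate $\psi(a)-\psi(b)$, and then continue to $b$. The inequality, which is what the sufficiency proof in [14] uses, is thus strictly weaker than arcwise connectedness.

*Remark* 5.2. Suppose that arcwise connectedness of quartics could be translated in polynomial time into sentences over $\mathbb R$ with a fixed number of quantifier blocks, as convexity and invexity can. By Theorems 5.3 and 2.2(a), that fragment would be PSPACE-complete, and every fragment with a larger fixed number of blocks would reduce to it. Barring this collapse, the connectedness requirement in (C1) cannot be replaced by such a condition.

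*Remark* 5.3. Degree four is least possible for a single coercive polynomial, since a coercive polynomial of lower degree is a convex quadratic. For families of degree two or three we have proved only the upper bound.
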